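\documentclass[10pt, reqno]{amsart}
\usepackage[hmargin=0.9in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{cor}{Corollary}[section]

\title[Recovering the volatility from the exercise boundary]{On Recovering a Level Dependent Volatility from the Exercise Boundary of Perpetual American Puts with Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that the exercise boundary of the perpetual American put, as a function of the strike, determines the level dependent volatility of a stock with known compound Poisson jumps. The jump law is arbitrary with finite mean, and the volatility need only be continuous and positive. If two models share a boundary, the one whose jumps are larger in convex order has the smaller volatility at every level. For volatilities bounded away from zero and infinity the recovery is Lipschitz stable, and an admissible curve is an exercise boundary exactly when the jump intensity is below a critical value.
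\end{abstract}

\maketitle

\section{Introduction}

Let $\sigma:(0,\infty)\to(0,\infty)$ be continuous, let $\lambda\ge0$, and let $\nu$ be a probability measure on $(0,\infty)\setminus\{1\}$ with finite mean $\xi$. Given an interest rate $r>0$ and a dividend rate $\delta\ge0$, we consider the stock price
\begin{equation}\label{eq:X}
dX_t=\mu X_t\,dt+\sigma(X_t)X_t\,dB_t+X_{t-}\int(z-1)\,N(dt,dz),\qquad \mu=r-\delta+\lambda-\lambda\xi .
\end{equation}
Here $B$ is a Brownian motion and $N$ is an independent Poisson random measure with intensity $\lambda\,dt\,\nu(dz)$. Between jumps $X$ is the weakly unique solution of the diffusion equation, absorbed at zero if it gets there. No growth condition is imposed on $\sigma$. The price of the perpetual put and the \emph{critical strike} are
\begin{equation}\label{eq:V}
V(x,K):=\sup_\tau\E^x\{e^{-r\tau}(K-X_\tau)^+\},\qquad \kappa(x):=\inf\{K>0:V(x,K)=K-x\}.
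\end{equation}
For $\delta=0$, under assumptions on the boundary behavior of the diffusion, \cite{B} showed that $V(\cdot,K)$ is convex, that the put is exercised below a threshold, and that smooth fit holds there. The function $\kappa$ is the inverse of the map from strikes to thresholds, and we call it the exercise boundary. Our question is whether the exercise decisions alone, with no prices, reveal the volatility: does $\kappa$ determine $\sigma$?

Without jumps the answer is due to Alfonsi and Jourdain. Call $\sigma$ \emph{regular} if it is bounded away from $0$ and $\infty$, and let
\[
\cK:=\Big\{\kappa\in C^1(0,\infty):\ \kappa(0+)=0,\quad 0<\inf\kappa'\le\sup\kappa'<\infty,\quad \inf_x\frac{\kappa(x)}x>\max\Big(1,\frac\delta r\Big)\Big\},
\]
with the distance $\|\kappa_1'-\kappa_2'\|_\infty$. By Proposition 3.3 and Corollary 3.6 of \cite{AJ}, when $\lambda=0$ the map $\sigma\mapsto\kappa$ is a bijection from the regular volatilities onto $\cK$, with inverse
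\begin{equation}\label{eq:AJ}
\sigma_0^2(x)=\frac{2(\kappa(x)-x)(r\kappa(x)-\delta x)}{x^2\kappa'(x)} .
\end{equation}

We will show that $\kappa$ determines $\sigma$ for every $\lambda$ and $\nu$, among all continuous positive volatilities. We will also compare models that have the same boundary and different jumps. Write
\begin{equation}\label{eq:order}
\lambda_1\nu_1\preceq\lambda_2\nu_2\quad\text{if}\quad \lambda_1\int f\,d\nu_1\le\lambda_2\int f\,d\nu_2\ \text{ for all convex $f\ge0$ with $f(1)=0$}.
\end{equation}
Under this order, equal boundaries force $\sigma_1(x)\ge\sigma_2(x)$ at every $x$ (Theorem~\ref{thm:unique}). For regular volatilities the correspondence between $\sigma^2$ and $\kappa'$ is locally bi-Lipschitz. Each $\kappa\in\cK$ is attained precisely for $\lambda$ in an interval $[0,\lambda^*)$, along which the volatility decreases from \eqref{eq:AJ} until its infimum reaches zero (Theorem~\ref{thm:range}). In particular the boundary cannot identify the jumps as well. Finally, no local formula like \eqref{eq:AJ} exists when the stock jumps in both directions. However small the jumps are, a bounded range of strikes then determines $\sigma$ at no point. For bounded jumps in one direction, a bounded range of strikes suffices (Theorem~\ref{thm:window}).

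The closest results that we know of concern diffusions. Besides \cite{AJ}, they include \cite{EH} and \cite{HK}, which construct a diffusion from the values of a family of perpetual stopping problems, and \cite{Kl}, which uses the values together with the thresholds. These papers rely on the fact that a diffusion does not overshoot, so that the values for all strikes are multiples of one eigenfunction in their continuation regions. Downward jumps destroy this property. With jumps, \cite{CGMY} gives a Dupire type equation, which uses European prices of all strikes and maturities. For constant $\sigma$, \cite{M} expresses the threshold through a Wiener--Hopf factor. That option prices increase with the volatility and with the jumps is shown in \cite{ET}. Monotonicity of that kind suggests that larger jumps must be offset by a smaller volatility somewhere, whereas we need it everywhere.

Our proof starts from an identity for the difference of two models, in the manner of Alessandrini's identity for the conductivity problem \cite{A}. It turns the question into an integral equation of the first kind on the half lines $(l,\infty)$, which has no finite endpoint from which a Gronwall argument could start. The kernel is the product of an occupation density of the first model and the gamma of the put in the second. A ladder decomposition, as in fluctuation theory, shows that each factor has a renewal structure. We then use an inhomogeneous version of the classical fact that products of renewal sequences, or of $p$-functions, are of the same type (see Kingman \cite{Ki}). As in \cite{B}, we work with the diffusion between jumps and expand in the number of jumps.

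The next section is arranged as follows. We first introduce the occupation densities and use them to solve the stopping problem under our hypotheses. This yields an equation for $\kappa'$ and the identity for two models. We then establish the renewal structure and invert the identity. After some estimates for regular volatilities, we state and prove the three theorems.

\section{The Main Results (Theorems \ref{thm:unique}--\ref{thm:window}) and their Proofs}

We work with the logarithm of the price. Put $a(y)=\frac12\sigma^2(e^y)$, $b=\mu-a$ and $\alpha=r+\lambda$, and let $\Pi$ be the image of $\lambda\nu$ under the logarithm. The pricing operator is
\begin{equation}\label{eq:L}
\cL f=af''+bf'-\alpha f+Sf,\qquad Sf(y)=\int f(y+u)\,\Pi(du).
\end{equation}
Note that $\cL1=-r$ and $\cL e^y=-\delta e^y$. The \emph{dual} operator $\hat\cL$ is obtained by replacing $b$ with $-b$ and $f(y+u)$ with $f(y-u)$. Each object that we build from $\cL$ has a counterpart built from $\hat\cL$, which carries a hat.

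Let $Y$ be the diffusion with generator $af''+bf'$, killed if it explodes, and let $\tau_s$ be its hitting time of $s$. Let $\varphi$ be the decreasing solution of $a\varphi''+b\varphi'=\alpha\varphi$ with $\varphi(0)=1$ and $\varphi(y)/\varphi(s)=\E^ye^{-\alpha\tau_s}$ for $y\ge s$. Define
\[
W(y)=\exp\Big(-\int_0^y\frac ba\Big),\quad \beta=\frac\varphi W,\quad
A(y,s)=1_{\{s<y\}}\frac{\varphi(y)}{\varphi(s)},\quad p^0(s,y)=1_{\{s<y\}}\frac{\beta(y)}{a(y)\beta(s)} .
\]
Kernels are composed, and applied to functions, by integrating against Lebesgue measure. The operator $S$ acts on their first variable, and $1_l$ denotes multiplication by the indicator of $(l,\infty)$.

The increasing solution that vanishes at $l$ is $\psi_l=\varphi\int_l^\cdot W\varphi^{-2}$, and its Wronskian with $\varphi$ is $W$. Hence (see Chapter II of \cite{BS}) the $\alpha$-resolvent density of $Y$ killed at $l$ is
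\begin{equation}\label{eq:G0}
G_l^0(y',y)=\frac{\psi_l(y\wedge y')\varphi(y\vee y')}{a(y)W(y)}=(A1_lp^0)(y',y),\qquad y,y'>l,
\end{equation}
and both $G^0_l$ and $A1_lp^0$ vanish elsewhere. Since $G_l^01\le1/\alpha$, we have $\int_l^\infty\beta/a<\infty$, and $SG^0_l$ has norm at most $\lambda/\alpha<1$ on bounded functions. We may therefore define
\begin{equation}\label{eq:p}
G_l=\sum_{n\ge0}G_l^0(SG_l^0)^n,\qquad p(l,y)=\sum_{n\ge0}\big[p^0(SG_l^0)^n\big](l,y),\qquad m(l)=\int p(l,y)\,dy<\infty .
\end{equation}
By \eqref{eq:G0}, $(G_l^0f)'(l+)=p^0f(l)$ whenever $f$ is locally bounded and $G^0_l|f|$ is finite. Consequently
\begin{equation}\label{eq:flux}
(G_lf)'(l+)=\int p(l,y)f(y)\,dy
\end{equation}
whenever $f$ is locally bounded and $G_l^0|f|$ is bounded, and the integral converges absolutely. Thus $p(l,\cdot)$ is the discounted occupation density of excursions above $l$.

\begin{lemma}\label{lem:bounds}
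Let $C_0=2+|\mu|/\alpha$. For $y,y'>l$,
\begin{equation}\label{eq:b1}
a(y)G_l^0(y',y)\le C_0,\qquad \frac{\beta(y)}{\beta(l)}\int_{l-1}^l\frac{(\varphi\beta)(l)}{(\varphi\beta)(s)}\,ds\le C_0,
\end{equation}
\begin{equation}\label{eq:b2}
p^0(l,y)\le p(l,y)\le p^0(l,y)+\lambda m(l)G_l^0(y,y).
\end{equation}
In particular $a(\cdot)p(l,\cdot)$ is bounded and $p(l,l+)=1/a(l)$. The map $l\mapsto p(l,\cdot)$ is continuous in $L^1(\R)$. All of this also holds for the dual.
\end{lemma}

\begin{proof}
Let $\chi$ be a continuous probability density with compact support, and put $f(y)=\int(1-e^{y-s})^+\chi(s)\,ds$. For the dual, use $e^{s-y}$ in place of $e^{y-s}$. In either case $0\le f\le1$ and $|f'|\le1$, and the generator of the diffusion maps $f$ to $a\chi\pm\mu f'$. Dynkin's formula on $(l,n)$, with $n\to\infty$, gives $G_l^0(a\chi)\le1+(|\mu|+\alpha)/\alpha=C_0$. Since $\chi$ is arbitrary and $G_l^0$ is continuous, the first bound in \eqref{eq:b1} follows. The left side of the second bound equals $a(y)G^0_{l-1}(l,y)$.

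Next, \eqref{eq:b2} follows from $p(l,\cdot)=(p^0+pSG_l^0)(l,\cdot)$ and $G_l^0(y',y)\le G_l^0(y,y)$.

Finally, insert \eqref{eq:G0} into \eqref{eq:p}. Each term of $\beta(l)p(l,y)$ depends on $l$ only through the requirement that certain variables exceed $l$. So $\beta(l)p(l,y)$ is nonincreasing in $l$, and its integral $\beta(l)m(l)$ is continuous by dominated convergence. These two facts give the continuity in $L^1$.
\end{proof}

\begin{lemma}\label{lem:green}
Let $w$ be bounded and continuous, zero on $(-\infty,l]$, and $C^1$ and piecewise $C^2$ on $[l,\infty)$. If $\cL w$ is bounded below on $(l,\infty)$, then $w=-G_l\cL w$ and
\[
w'(l+)=-\int p(l,y)\,\cL w(y)\,dy,
\]
where the integral converges absolutely. The same holds for the dual if $w$ has compact support or $a$ is bounded.
\end{lemma}

\begin{proof}
The diffusion $Y$ does not explode to $+\infty$, since $e^{-\mu t+Y_t}$ is a nonnegative local martingale. Put $f=-\cL w$ and apply Dynkin's formula to $w$ on $(l,n)$. The boundary term tends to zero as $n\to\infty$. Since $f^+$, $w$ and $Sw$ are bounded, monotone convergence shows that $G_l^0|f|$ is bounded and that $w=G_l^0(f+Sw)$. Iteration gives $w=G_lf$, and \eqref{eq:flux} applies. For the dual, either of the extra hypotheses makes the boundary term tend to zero.
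\end{proof}

The next lemma identifies the gamma of the put with the dual occupation density. Define
\begin{equation}\label{eq:g}
\hat n(l)=\int e^{l-y}\hat p(l,y)\,dy,\qquad g_l=\frac{e^l\,\hat p(l,\cdot)}{\hat n(l)},\qquad U_l(y)=\int(1-e^{y-s})^+g_l(s)\,ds .
\end{equation}

\begin{lemma}\label{lem:direct}
For every $l\in\R$, the function $v_l(y):=V(e^y,\kappa(e^l))$ equals $U_l+c_l$ for a constant $c_l\ge0$, which is zero if $a$ is bounded. It belongs to $C^1(\R)\cap C^2[l,\infty)$, satisfies $\cL v_l=0$ on $(l,\infty)$, and equals $\kappa(e^l)-e^y$ exactly for $y\le l$. Moreover $\kappa\in C^1(0,\infty)$, and
\begin{equation}\label{eq:ode}
\kappa'(e^l)=\frac1{r\,a(l)\,m(l)\,\hat n(l)} .
\end{equation}
\end{lemma}

\begin{proof}
The functions $U_l$ and $U_l'$ are bounded and continuous, they vanish at $+\infty$, and $U_l''-U_l'=g_l$ almost everywhere. With $\mathcal Mf=\mu f'-\alpha f+Sf$ we thus have $\cL U_l=ag_l+\mathcal MU_l$. By Lemma~\ref{lem:green}, $\int g_l\hat\cL f=0$ for $f\in C_c^\infty(l,\infty)$. That is,
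\[
(ag_l)''-(ag_l)'+\mathcal Mg_l=0
\]
in the sense of distributions on $(l,\infty)$. As $\mathcal M$ commutes with differentiation, this says $(\cL U_l)''=(\cL U_l)'$. By Lemma~\ref{lem:bounds}, $\cL U_l$ is bounded, so it equals a constant $rc_l$ almost everywhere on $(l,\infty)$. It follows that $ag_l=rc_l-\mathcal MU_l$ has a version that is continuous on $[l,\infty)$ and tends to $rc_l$ at infinity. Hence $c_l\ge0$. If $a$ is bounded then $c_l=0$, because $g_l$ is integrable.

For the rest of the proof, let $v_l$ denote $U_l+c_l$ and put $K_l=c_l+\int g_l$. Then $v_l>0$ has the stated regularity, and $\cL v_l=0$ on $(l,\infty)$. Since $\int e^{-s}g_l(s)\,ds=1$,
\[
v_l(y)=K_l-e^y+d_l(y),\qquad d_l(y):=\int(e^{y-s}-1)^+g_l(s)\,ds\in[0,e^y].
\]
The function $d_l$ is nondecreasing and is positive exactly on $(l,\infty)$. For $y<l$ we get
\[
\cL v_l(y)=h_l(y):=-rK_l+\delta e^y+Sd_l(y),
\]
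and $h_l$ is continuous and nondecreasing on $\R$. Only the second derivative of $v_l$ jumps at $l$, so
\begin{equation}\label{eq:h}
h_l(l)=-a(l)g_l(l+)=-e^l/\hat n(l)<0 .
\end{equation}
Thus $\cL v_l\le0$ away from $l$. By It\^o's formula, $e^{-rt}v_l(\log X_t)$ is a bounded supermartingale, and it is a martingale until $X$ enters $[0,e^l]$. Also $v_l(y)\ge(K_l-e^y)^+$, with equality for $y\le l$. Optional sampling now gives $v_l(y)=V(e^y,K_l)$.

By Lemma~\ref{lem:bounds}, $l\mapsto g_l$ is continuous in $L^1$. Averaging $rc_l=ag_l+\mathcal MU_l$ over a fixed interval shows that $c_l$ and $K_l$ are continuous in $l$. Then $h_l(y)$ is jointly continuous by dominated convergence. The nonnegative function $K\mapsto V(e^l,K)-(K-e^l)$ is nonincreasing. It vanishes at $K_l$ and is positive at $K_{l'}$ for all $l'<l$. Therefore $\kappa(e^l)=K_l$.

For $l'>l$, apply Lemma~\ref{lem:green} to $w=v_{l'}-v_l-(K_{l'}-K_l)$, which has $w'(l+)=0$. This gives
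\[
r\,m(l)\,(K_{l'}-K_l)=-\int_l^{l'}p(l,y)h_{l'}(y)\,dy .
\]
By \eqref{eq:h} and $p(l,l+)=1/a(l)$, the right derivative of $K_l$ is $e^l/(r\,a(l)m(l)\hat n(l))$. Both $K_l$ and this expression are continuous, so $K_l$ is $C^1$ and \eqref{eq:ode} holds.
\end{proof}

We now compare two models $(\sigma_i,\lambda_i,\nu_i)$, $i=1,2$, with the same $r$ and $\delta$, and mark their objects by the index $i$. The jumps enter through the bounded double tail kernel (compare \cite{CGMY})
\[
k(q)=\int(e^{u-q}-1)^+\,\Pi(du)\quad(q>0),\qquad k(q)=\int(1-e^{u-q})^+\,\Pi(du)\quad(q<0).
\]
This kernel is continuous away from $0$. It determines $\lambda\nu$, which is the second derivative of $z\,k(\log z)$ away from $z=1$. The order \eqref{eq:order} implies $k_1\le k_2$.

\begin{lemma}\label{lem:two}
For every $l$, with absolutely convergent integrals,
\begin{equation}\label{eq:two}
\begin{split}
r\,m_1(l)\hat n_2(l)e^{-l}(\kappa_1-\kappa_2)(e^l)={}&\int p_1(l,y)\hat p_2(l,y)(a_1-a_2)(y)\,dy\\
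&+\iint p_1(l,y)\hat p_2(l,y')(k_1-k_2)(y'-y)\,dy\,dy' .
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
Write $\cL f=a(f''-f')+(r-\delta)f'-rf+\mathcal Jf$, where
\[
\mathcal Jf(y)=\int\big[f(y+u)-f(y)-(e^u-1)f'(y)\big]\,\Pi(du).
\]
For $f(y)=(1-e^{y-s})^+$ and $y\ne s$ we have $\mathcal Jf(y)=k(s-y)$. Let $\Delta=(\kappa_1-\kappa_2)(e^l)$ and $w=v_{2,l}-v_{1,l}+\Delta$. By Lemma~\ref{lem:direct}, $w$ vanishes on $(-\infty,l]$ and $w'(l+)=0$. Almost everywhere on $(l,\infty)$,
\[
\cL_1w(y)=(\cL_1-\cL_2)v_{2,l}(y)-r\Delta=(a_1-a_2)(y)g_{2,l}(y)+\int(k_1-k_2)(y'-y)g_{2,l}(y')\,dy'-r\Delta .
\]
The last two terms are bounded, and the first is bounded below because $a_2g_{2,l}$ is bounded. Apply Lemma~\ref{lem:green} and multiply by $e^{-l}\hat n_2(l)$.
\end{proof}

To invert \eqref{eq:two} we need the structure of its kernels. A \emph{rod} is a compact interval $[t,s]$, possibly a single point. A \emph{rod measure} is a measure $\gamma(dt,ds)$ on $\{t\le s\}$ that is finite on bounded sets and whose marginals have no atoms. Its \emph{partition function} is
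\begin{equation}\label{eq:Z}
Z_\gamma(l,y)=1_{\{l<y\}}+\sum_{j\ge1}\gamma^{\otimes j}\{l<t_1\le s_1<t_2\le s_2<\dots<t_j\le s_j<y\}.
\end{equation}

\begin{lemma}\label{lem:rods}
There is a rod measure $\gamma$ such that $p(l,y)=p^0(l,y)Z_\gamma(l,y)$ for all $l,y$. If $\theta\ge0$ and $\Pi((\theta,\infty))=0$, then $\gamma$-almost every rod has length at most $\theta$. If $\eps>0$ and $\Pi([\eps,\infty))>0$, then $\gamma$ dominates a positive multiple of $dt\,ds$ near each point of $\{0<s-t<\eps\}$. The same holds for the dual, with $\Pi$ reflected.
\end{lemma}

\begin{proof}
Let $R=p^0SA$. By \eqref{eq:G0} and \eqref{eq:p},
\[
p(l,y)=p^0(l,y)+\sum_{n\ge1}\int_{(l,\infty)^n}R(l,y_1)R(y_1,y_2)\cdots R(y_{n-1},y_n)\,p^0(y_n,y)\,dy_1\cdots dy_n .
\]
We may assume that the $y_i$ are distinct. Let $s_1<\dots<s_j=y_n$ be those $y_i$ that are smaller than all later ones. They cut the sequence into $j$ blocks. The $i$th block ends with $s_i$, and its other entries are constrained only to exceed $s_i$. Summing over the block lengths, and writing $s_0=l$, we obtain
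\[
p(l,y)=p^0(l,y)+\sum_{j\ge1}\int_{l<s_1<\dots<s_j}\prod_{i=1}^j\Big[\int p^0(s_{i-1},t_i)Q(t_i,s_i)\,dt_i\Big]\,p^0(s_j,y)\,ds_1\cdots ds_j,
\]
where $Q(t,s)=\sum_{n\ge0}[SA(1_sR)^n](t,s)$. Let $\gamma$ be the image of the measure
\[
\frac{\beta(t)Q(t,s)}{a(t)\beta(s)}\,dt\,ds\quad\text{on }\R^2
\]
under $(t,s)\mapsto[t\wedge s,s]$. Its marginals have no atoms. Insert the formula for $p^0$, and note that the two conditions $t_i>s_{i-1}$ and $s_i>s_{i-1}$ together say $t_i\wedge s_i>s_{i-1}$. This gives $p(l,y)=p^0(l,y)Z_\gamma(l,y)$. By \eqref{eq:b2}, $Z_\gamma$ is finite, so $\gamma$ is finite on bounded sets.

For the remaining claims, use
\[
(SA)(t,s)=\int_{u>s-t}\frac{\varphi(t+u)}{\varphi(s)}\,\Pi(du).
\]
If $\Pi((\theta,\infty))=0$ and $s-t>\theta$, then $(SA)(t,s')=0$ for all $s'\ge s$, so $Q(t,s)=0$. The lower bound follows from $Q\ge SA$.
\end{proof}

\begin{lemma}\label{lem:product}
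Let $\gamma_1,\gamma_2$ be rod measures. There is a rod measure $\gamma$ such that $Z_{\gamma_1}(l,y)Z_{\gamma_2}(l,y)=Z_\gamma(l,y)$. Moreover, there are nonnegative measures $\rho_{y,y'}$ on $\R$, measurable in $(y,y')$ and independent of $l$, such that
\begin{equation}\label{eq:off}
Z_{\gamma_1}(l,y)Z_{\gamma_2}(l,y')=\int Z_\gamma(l,t)\,\rho_{y,y'}(dt),\qquad \rho_{y,y'}(\{y\wedge y'\})\ge1 .
\end{equation}
\end{lemma}

\begin{proof}
Give each rod one of two colors, and let $\bar\gamma$ be the measure that equals $\gamma_i$ on rods of color $i$. On finite sets $\zeta$ of colored rods consider $\Lambda=\sum_{n\ge0}\bar\gamma^{\otimes n}/n!$, so that the empty set has mass one. The multinomial theorem gives, for measurable $f\ge0$,
\begin{equation}\label{eq:multi}
\int\sum_{\zeta=\zeta_1\sqcup\dots\sqcup\zeta_j}f(\zeta_1,\dots,\zeta_j)\,\Lambda(d\zeta)=\int f\,d\Lambda^{\otimes j}.
\end{equation}
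Call $\zeta$ \emph{admissible} if its rods of equal color are disjoint. Then $Z_{\gamma_1}(l,y)Z_{\gamma_2}(l,y')$ is, for $l<y\wedge y'$, the $\Lambda$-measure of the admissible sets whose rods of color 1 lie in $(l,y)$ and whose rods of color 2 lie in $(l,y')$.

A \emph{cluster} is a nonempty admissible set whose union is an interval. Let $\gamma$ be the image of $\Lambda$, restricted to clusters, under the map that takes a cluster to its union. Every admissible set splits uniquely into clusters with disjoint unions, listed from left to right. Conversely, every such list forms an admissible set. So \eqref{eq:multi} gives the first assertion. In particular $\gamma$ is finite on bounded sets. Its marginals have no atoms, since the endpoints of a cluster are endpoints of its rods.

For \eqref{eq:off}, put $c=y\wedge y'$. Let $\mathcal T$ be the family of admissible sets that have their rods of color 1 in $(-\infty,y)$, their rods of color 2 in $(-\infty,y')$, and no cluster contained in $(-\infty,c)$. For $\zeta\in\mathcal T$, let $t(\zeta)$ be the minimum of $c$ and the left endpoints of the rods of $\zeta$. If $t(\zeta)<c$, then one cluster of $\zeta$ covers $[t(\zeta),c]$. Let $\rho_{y,y'}$ be the image of $\Lambda|_{\mathcal T}$ under $t(\cdot)$. The empty set contributes a unit mass at $c$.

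If $l\ge c$, both sides of the identity in \eqref{eq:off} vanish. If $l<c$, take a set counted by the left side and separate the clusters contained in $(-\infty,c)$ from the others. The others form a set $\zeta\in\mathcal T$ with $t(\zeta)>l$, and the former form an admissible set in $(l,t(\zeta))$. Every such pair arises exactly once, so \eqref{eq:multi} with $j=2$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:invert}
Let $\gamma$ be a rod measure, and let $\eta$ be a locally finite signed measure such that $\int Z_\gamma(l,t)\,|\eta|(dt)<\infty$ for all $l$. Then $F(l)=\int Z_\gamma(l,t)\,\eta(dt)$ satisfies
\[
F(l)-F(l')=\eta((l,l'])+\int_{l<t\le l'}F(s)\,\gamma(dt,ds),\qquad l<l' .
\]
\end{lemma}

\begin{proof}
Separating the first rod in \eqref{eq:Z} gives $Z_\gamma(l,y)=1_{\{l<y\}}+\int_{t>l}Z_\gamma(s,y)\,\gamma(dt,ds)$. Integrate this against $\eta^+$ and against $\eta^-$. All terms are nonnegative and the left sides are finite, so we may subtract. We get $F(l)=\eta((l,\infty))+\int_{t>l}F(s)\,\gamma(dt,ds)$, and the claim follows.
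\end{proof}

From now on, $\gamma$ is the rod measure of Lemma~\ref{lem:product} built from the rod measures of $p_1$ and $\hat p_2$. We also set
\begin{equation}\label{eq:F}
\omega=\beta_1\hat\beta_2,\qquad F(l)=r\,\omega(l)\,m_1(l)\,\hat n_2(l)\,e^{-l}(\kappa_1-\kappa_2)(e^l).
\end{equation}

\begin{cor}\label{cor:key}
Suppose that $\lambda_1\nu_1\preceq\lambda_2\nu_2$. There is a nonnegative measure $\rho$ such that, for all $l<l'$,
\begin{equation}\label{eq:key}
\int_l^{l'}\omega\Big(\frac1{a_2}-\frac1{a_1}\Big)dt=\rho((l,l'])+F(l)-F(l')-\int_{l<t\le l'}F(s)\,\gamma(dt,ds).
\end{equation}
If $\lambda_1\nu_1=\lambda_2\nu_2$, then $\rho=0$. Otherwise $\rho$ dominates a positive multiple of Lebesgue measure on every bounded interval.
\end{cor}

\begin{proof}
Multiply \eqref{eq:two} by $\omega(l)$ and use Lemmas~\ref{lem:rods} and \ref{lem:product}. This gives $F(l)=\int Z_\gamma(l,t)\,\eta(dt)$, where
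\[
\eta(dt)=\omega\Big(\frac1{a_2}-\frac1{a_1}\Big)dt-\rho(dt),\qquad
\rho=\iint\frac{\beta_1(y)\hat\beta_2(y')}{a_1(y)a_2(y')}(k_2-k_1)(y'-y)\,\rho_{y,y'}\,dy\,dy' .
\]
Lemma~\ref{lem:invert} applies because the integrals in \eqref{eq:two} converge absolutely. If the jump measures differ, then $k_2-k_1$ is bounded below by a positive constant on some bounded interval that does not contain $0$. The atom in \eqref{eq:off} then gives the lower bound on $\rho$.
\end{proof}

This corollary already contains uniqueness. Stability and existence require two further lemmas. Let $\cA=\{a\in C_b(\R):\inf a>0\}$, an open subset of $C_b(\R)$ that corresponds to the regular volatilities. Fix $\nu$ and $M\ge1$. In these two lemmas we assume that
\begin{equation}\label{eq:M}
1/M\le a\le M,\qquad 0\le\lambda\le M,
\end{equation}
and $C$ denotes positive constants that depend only on $M,r,\delta,\xi$.

\begin{lemma}\label{lem:uniform}
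Under \eqref{eq:M} the following hold.

(i) We have $|\beta'/\beta|\le C$, $p\le C$, $1/C\le m\le C$ and $\|p(l,\cdot)-p(l',\cdot)\|_{L^1}\le C|l-l'|$, and likewise for the dual. Also $1/C\le\hat n\le C$ and $|\hat n(l)-\hat n(l')|\le C|l-l'|$.

(ii) The boundary $\kappa$ belongs to $\cK$.

(iii) The map $\Phi(a,\lambda):=\kappa'\circ\exp$ is continuously differentiable from $\cA\times[0,\infty)$ to $C_b(\R)$, and its derivative has norm at most $C$ on the set \eqref{eq:M}.
\end{lemma}

\begin{proof}
(i) For $w\in C^2[l,\infty)$ we have, in the supremum norm on $[l,\infty)$,
\begin{equation}\label{eq:apriori}
\|w'\|+\|w''\|\le C\big(\|w\|+\|aw''\pm bw'\|\big).
\end{equation}
Indeed, each unit interval contains a point where $|w'|\le2\|w\|$, and Gronwall's inequality applies from that point. Taking $w=\varphi/\varphi(l)$ gives $|\varphi'/\varphi|\le C$, and hence $|\beta'/\beta|\le C$. Therefore
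\begin{equation}\label{eq:lower}
p(l,y)\ge p^0(l,y)\ge e^{-C(y-l)}/M,\qquad y>l,
\end{equation}
and $m\ge1/C$.

Let $f$ be continuous with $|f|\le1$. Then $|G_lf|\le1/r$ and $\cL G_lf=-f$ on $(l,\infty)$. By \eqref{eq:apriori}, the first two derivatives of $G_lf$ are bounded by $C$ on $[l,\infty)$. So $m\le C$ by \eqref{eq:flux}, and then $p\le C$ by \eqref{eq:b1} and \eqref{eq:b2}.

For $l'>l$ put $w=G_lf-G_{l'}f$. On $(-\infty,l']$ we have $|w|\le C(l'-l)$. Since $w$ is bounded and $\cL w=0$ on $(l',\infty)$, optional sampling extends this bound to $\R$. Then \eqref{eq:apriori} gives $|w'(l'+)|\le C(l'-l)$. Together with the bound on $(G_lf)''$, this yields
\[
|(G_lf)'(l+)-(G_{l'}f)'(l'+)|\le C(l'-l).
\]
By \eqref{eq:flux}, the supremum over $f$ is the required $L^1$ estimate. The dual is treated in the same way, and the claims about $\hat n$ follow from its definition.

(ii) By \eqref{eq:ode}, $1/C\le\kappa'\le C$. Since $c_l=0$, we have $e^{-l}\kappa(e^l)=\hat m(l)/\hat n(l)$. This ratio is at most $C$, and it is at least $1+1/C$ by the dual form of \eqref{eq:lower}. Finally, \eqref{eq:h} gives $r\kappa(e^l)-\delta e^l\ge e^l/\hat n(l)\ge e^l/C$.

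(iii) Let $E_l$ be the Banach space of $w\in C_b^2[l,\infty)$ with $w(l)=0$, extended by zero. By the proof of (i) and Lemma~\ref{lem:green}, the operator $-\cL:E_l\to C_b[l,\infty)$ has the inverse $G_l$, of norm at most $C$. Moreover, $\cL$ is an affine function of $(a,\lambda)$, with bounds independent of $l$. The same is true of $\hat\cL$. The Neumann series therefore expands
\[
m(l)=(G_l1)'(l+)\quad\text{and}\quad\hat n(l)=(\hat G_le^{l-\cdot})'(l+)
\]
in powers of an increment of $(a,\lambda)$, uniformly in $l$, with the term of order $j$ of norm at most $C^{j+1}$. By \eqref{eq:ode} and (i), $\Phi$ is thus $C^1$ as a map into the bounded functions, with the stated bound. Its values lie in the closed subspace $C_b(\R)$.
\end{proof}

\begin{lemma}\label{lem:stable}
If two models have the same $\lambda$ and $\nu$ and satisfy \eqref{eq:M}, then $\|a_1-a_2\|_\infty\le C\|\kappa_1'-\kappa_2'\|_\infty$.
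\end{lemma}

\begin{proof}
Let $\eps=\|\kappa_1'-\kappa_2'\|_\infty$. As $\kappa_i(0+)=0$, the function $e^{-l}(\kappa_1-\kappa_2)(e^l)$ is bounded by $\eps$ and its derivative by $2\eps$. By Lemma~\ref{lem:uniform}(i), $F$ is locally Lipschitz and $|F|+|F'|\le C\eps\omega$ almost everywhere. To control the last term in \eqref{eq:key}, consider
\[
H(l):=\omega(l)\int p_1(l,y)\hat p_2(l,y)\,dy=\int Z_\gamma(l,t)\frac{\omega(t)}{a_1(t)a_2(t)}\,dt .
\]
By Lemma~\ref{lem:uniform}(i) and \eqref{eq:lower}, the function $H/\omega$ lies between $1/C$ and $C$ and has Lipschitz constant at most $C$. So $|F|\le C\eps H$ and $|H'|\le C\omega$. Lemma~\ref{lem:invert}, applied to $H$, now gives
\[
\int_{l<t\le l'}|F(s)|\,\gamma(dt,ds)\le C\eps\int_{l<t\le l'}H(s)\,\gamma(dt,ds)\le C\eps\,(H(l)-H(l'))\le C\eps\int_l^{l'}\omega .
\]
Since $\rho=0$, the right side of \eqref{eq:key} is at most $C\eps\int_l^{l'}\omega$ in absolute value. Letting $l'\downarrow l$ yields $|1/a_2-1/a_1|\le C\eps$.
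\end{proof}

\begin{thm}\label{thm:unique}
Consider two models \eqref{eq:X} with the same $r$ and $\delta$ and with continuous positive volatilities. Suppose that $\kappa_1=\kappa_2$ on $[x_0,\infty)$ for some $x_0>0$.

(i) If $\lambda_1\nu_1=\lambda_2\nu_2$, then $\sigma_1=\sigma_2$ on $[x_0,\infty)$.

(ii) If $\lambda_1\nu_1\preceq\lambda_2\nu_2$ and $\lambda_1\nu_1\ne\lambda_2\nu_2$, then $\sigma_1(x)>\sigma_2(x)$ for every $x\ge x_0$.

\noindent In particular, the exercise threshold is proportional to the strike if and only if the volatility is constant.
\end{thm}

\begin{proof}
The function $F$ vanishes on $[\log x_0,\infty)$, and $s\ge t$ on the support of $\gamma$. So for $\log x_0\le l<l'$, identity \eqref{eq:key} reduces to
\[
\int_l^{l'}\omega\Big(\frac1{a_2}-\frac1{a_1}\Big)dt=\rho((l,l']).
\]
Both (i) and (ii) follow from the properties of $\rho$ in Corollary~\ref{cor:key} and the continuity of the integrand. For the last statement, note that for $\theta>0$ the volatility $\sigma(\theta x)$ has the boundary $\kappa(\theta x)/\theta$. By (i), $\kappa$ is invariant under all these scalings exactly when $\sigma$ is.
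\end{proof}

Let $\cK(\lambda\nu)$ be the set of boundaries produced by regular volatilities when the jump measure is $\lambda\nu$.

\begin{thm}\label{thm:range}
(i) For two models with the same $\lambda$ and $\nu$ that satisfy \eqref{eq:M},
\[
C^{-1}\|\kappa_1'-\kappa_2'\|_\infty\le\|\sigma_1^2-\sigma_2^2\|_\infty\le C\|\kappa_1'-\kappa_2'\|_\infty,
\]
where $C$ depends only on $M,r,\delta,\xi$.

(ii) The set $\cK(\lambda\nu)$ is open in $\cK$. If $\lambda_1\nu_1\preceq\lambda_2\nu_2$, then $\cK(\lambda_2\nu_2)\subset\cK(\lambda_1\nu_1)$.

(iii) For each $\kappa\in\cK$ and each $\nu$ there is $\lambda^*\in(0,\infty)$ such that $\kappa\in\cK(\lambda\nu)$ if and only if $\lambda<\lambda^*$. The corresponding volatility $\sigma_\lambda$ is unique and is given by \eqref{eq:AJ} at $\lambda=0$. It is continuous in $\lambda$ for the supremum norm and strictly decreasing in $\lambda$ at every $x$. Finally, $\inf_x\sigma_\lambda(x)\to0$ as $\lambda\uparrow\lambda^*$.
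\end{thm}

\begin{proof}
Part (i) combines Lemma~\ref{lem:stable} with Lemma~\ref{lem:uniform}(iii), the set \eqref{eq:M} being convex.

We claim that $\partial_a\Phi(a,\lambda)$ is always invertible on $C_b(\R)$. This holds at $\lambda=0$ by the result of \cite{AJ} quoted in the introduction: the map $\kappa\mapsto\kappa'\circ\exp$ identifies $\cK$ with an open subset of $C_b(\R)$, on which the inverse \eqref{eq:AJ} of $\Phi(\cdot,0)$ is $C^1$. For fixed $a$, the operators $\partial_a\Phi(a,\lambda)$ are norm continuous in $\lambda$. By (i) they are bounded below, uniformly for $\lambda$ in bounded sets. The set of $\lambda$ for which they are invertible is therefore both open and closed, which proves the claim.

Since $\kappa'$ determines $\kappa\in\cK$, the implicit function theorem now shows that $\{(\kappa,\lambda):\kappa\in\cK(\lambda\nu)\}$ is open in $\cK\times[0,\infty)$. It also shows that the volatility, which is unique by Theorem~\ref{thm:unique}, is continuous on this set.

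Fix $\kappa\in\cK$ and $\nu$. Let $I=\{\lambda\ge0:\kappa\in\cK(\lambda\nu)\}$, and write $a_\lambda$ for the solution at $\lambda\in I$. The set $I$ is open in $[0,\infty)$ and contains $0$. By Theorem~\ref{thm:unique}(ii), $a_\lambda(y)$ is strictly decreasing on $I$, so $a_\lambda\le a_0$. We next show that
\begin{equation}\label{eq:closed}
\text{if $\lambda_n\in I$, $\lambda_n\to\lambda<\infty$ and $\inf_{n,y}a_{\lambda_n}(y)>0$, then $\lambda\in I$.}
\end{equation}
All the pairs $(a_{\lambda_n},\lambda_j)$ satisfy \eqref{eq:M} for a single $M$, and $\Phi(a_{\lambda_n},\lambda_n)=\Phi(a_{\lambda_j},\lambda_j)$. Hence
\[
\|a_{\lambda_n}-a_{\lambda_j}\|_\infty\le C\|\Phi(a_{\lambda_j},\lambda_j)-\Phi(a_{\lambda_j},\lambda_n)\|_\infty\le C|\lambda_n-\lambda_j| .
\]
So $a_{\lambda_n}$ converges in $\cA$, and \eqref{eq:closed} follows from the continuity of $\Phi$.

Now let $\kappa\in\cK(\lambda_2\nu_2)$, with coefficient $\tilde a\in\cA$, and let $\lambda_1\nu_1\preceq\lambda_2\nu_2$. Take $\nu=\nu_1$ above. For $\lambda\in I\cap[0,\lambda_1]$, Theorem~\ref{thm:unique} gives $a_\lambda\ge\tilde a$. By \eqref{eq:closed}, this set is closed as well as open in $[0,\lambda_1]$, so it contains $\lambda_1$. This completes (ii), and shows that $I=[0,\lambda^*)$ for some $\lambda^*>0$.

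It remains to bound $\lambda^*$. Let $c=\frac12\int(\sqrt z-1)^2\nu(dz)>0$. It\^o's formula gives $\E^1\sqrt{X_T}\le e^{(r/2-\lambda c)T}$ for every volatility. Put $K=\kappa(1)$ and use $(K-x)^+\ge K-\sqrt{Kx}$. For $\lambda\in I$ and $T>0$ we get
\[
K-1=V(1,K)\ge e^{-rT}\big(K-\sqrt K\,e^{(r/2-\lambda c)T}\big).
\]
Fix $T$ so small that $e^{-rT}K>K-1$. The inequality then fails for large $\lambda$, so $\lambda^*<\infty$. Since $\lambda^*\notin I$, \eqref{eq:closed} and monotonicity force $\inf a_\lambda\to0$ as $\lambda\uparrow\lambda^*$.
\end{proof}

The last theorem says which strikes are needed to find the volatility at a given level.

\begin{thm}\label{thm:window}
Consider two models with the same $r$, $\delta$, $\lambda>0$ and $\nu$, and with continuous positive volatilities.

(i) Suppose that $\nu$ is carried by $[1/\theta,1)$, or by $(1,\theta]$, for some $\theta>1$. If $0<x_1<x_2$ and $\kappa_1=\kappa_2$ on $[x_1,\theta x_2]$, then $\sigma_1=\sigma_2$ on $[x_1,x_2]$.

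(ii) Suppose that $\nu$ charges both $(0,1)$ and $(1,\infty)$. If $\kappa_1\ge\kappa_2$, $\kappa_1\not\equiv\kappa_2$ and $\kappa_1=\kappa_2$ on $(0,x_1]$, then $\sigma_1(x)<\sigma_2(x)$ for every $x\le x_1$. For each regular $\sigma_2$ and each $x_1$ there is a regular $\sigma_1$ of this kind.
\end{thm}

\begin{proof}
(i) By Lemma~\ref{lem:rods}, the rods of one color are single points, and those of the other color have length at most $\log\theta$. Finitely many points cannot connect two disjoint compact intervals. So a cluster has length at most $\log\theta$. For $\log x_1\le l<l'\le\log x_2$, the right side of \eqref{eq:key} therefore vanishes.

(ii) By Lemma~\ref{lem:rods}, there is $\eps>0$ such that the measures of both colors locally dominate a positive multiple of $dt\,ds$ on $\{0<s-t<\eps\}$. Given $t<s$, choose $n$ with $d=(s-t)/n<\eps/2$, and color the rods
\[
[t+(i-\tfrac54)d,\ t+(i+\tfrac14)d]\cap[t,s],\qquad i=1,\dots,n,
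\]
alternately. They form a cluster with union $[t,s]$, and they still form a cluster after a small change of their $2n$ endpoints. Hence $\gamma$ dominates a positive multiple of Lebesgue measure near every point of $\{t<s\}$.

Now $F\ge0$ vanishes on $(-\infty,\log x_1]$ and is positive on some interval to the right of $\log x_1$. For $l<l'$ in a bounded subset of $(-\infty,\log x_1]$, the right side of \eqref{eq:key} is therefore at most $-c(l'-l)$ for some $c>0$. This gives $a_1<a_2$ on $(-\infty,\log x_1]$.

For the last assertion, let $\kappa_1$ be $\kappa_2$ plus a small nonzero smooth function that is nonnegative and has compact support in $(x_1,\infty)$. By Theorem~\ref{thm:range}(ii), $\kappa_1\in\cK(\lambda\nu)$.
\end{proof}

\end{document}
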